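# Sequential Classification with Empirically Observed Fingerprints: Exact Limits on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam, Tan and Khisti classify a stream of test samples using $M$ training sequences of length $N$. On a fixed alphabet, their test has error exponent $\gamma$ and stops when a generalized Jensen–Shannon (GJS) score reaches $\gamma N$. We determine how far this result extends when the alphabet, the distributions and $M$ vary with $N$. The GJS stopping time is optimal on alphabets of size $o(N)$, and it can be unattainable on alphabets of size $cN$ for any $c>0$. For alphabets of every size, we show that the optimal stopping time is governed by a relative entropy between expected fingerprints. One explicit test attains it, and a strong converse holds for all tests that ignore the names of the symbols. Unlike the GJS formula, the answer is not pairwise: adding a class can make an impossible problem solvable in linear time. The result holds for $M=o(\log N)$ classes and up to $N^{3-\eta}$ test samples. Both limits are sharp, as no uniformly optimal test exists with $c\log N$ classes or with $N^{3+\eta}$ test samples.

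## I. Introduction

Authorship attribution, the screening of sequencing reads and traffic analysis share two features. Observations arrive one at a time and should be labelled early, and the alphabet is at least as large as the labelled data. Most symbols then occur too rarely for their probabilities to be estimated.

The information-theoretic study of classification from training data goes back to Ziv [2] and Gutman [3], and was refined to second order in [4]. Haghifam, Tan and Khisti [1] let the test samples arrive sequentially while the training data stay fixed. They proposed an elimination rule and computed its expected stopping time. Later work found optimal exponents under universality constraints [5], [6] and studied two-phase tests [7]. These results concern a fixed alphabet. Ramdas [8] recently showed that the GJS rate is optimal and attainable for two-sample testing on any standard Borel space, with the distributions held fixed as the samples grow.

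Less is known when the distributions vary with the sample size. Kelly et al. [9] characterized the alphabet growth that permits consistency. Huang and Meyn [10] found the order of the logarithm of the error probability when every symbol is rare, and left open sources with both rare and frequent symbols. Gerber and Polyanskiy [11] studied the orders of the minimax sample sizes. Closest to our approach, Acharya et al. [12], [13] used the subexponential number of joint fingerprints (also called profiles) to build fixed-length tests that compete with all symmetric tests. That argument compares tests with each other, but it does not evaluate the optimal exponent.

### A. Main Contribution

We give an explicit formula for the optimal stopping time, with no assumption on the alphabet size or on the distributions (Theorem 1). It shows that the formula of [1] extends exactly to alphabets of size $o(N)$ (Corollary 1), and it gives the correct constant on linear alphabets (Corollary 2). We then show that the training data of a third class can be indispensable for separating two others (Theorem 2). Finally, we show that the restrictions in Theorem 1 on the number of classes and on the number of test samples are sharp (Theorem 3).

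Several ingredients are borrowed. The elimination rule is from [1], and the least favourable pooled distribution is from [3]. Counting fingerprints in place of types is the idea of [12], [13], and expected fingerprints appear in the lower bounds of [14]. Treating a randomly relabelled product measure as an i.i.d. mixture is the principle of compound decision theory [15]; see [16] for sharp bounds. Lemma 7 is Paninski's second-moment argument [17].

### B. Paper Outline

Section II states the main theorem and compares it with [1]. Section III treats many classes and long test sequences. Section IV and the Appendix contain the proofs.

### C. Notations

Logarithms are natural, $L=\log N$, and $[m]=\{1,\dots,m\}$. Relative entropy, entropy and mutual information are written $D$, $H$ and $I$, as in [18]. All limits are taken as $N\to\infty$.

## II. Sequential Classification on Large Alphabets

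### A. Problem Statement and Existing Results

Let $\mathcal X$ be a finite alphabet of size $k$, and let $P_1,\dots,P_M$ be unknown distributions on it. The decision maker holds independent training sequences $X_l^N\sim P_l^N$, $l\in[M]$. Under hypothesis $H_i$, the test samples $Y_1,Y_2,\dots$ are i.i.d. from $P_i$, and we write $\mathrm P_i$ and $\mathbb E_i$ for probability and expectation. At most $h$ test samples may be drawn; we call $h$ the *horizon*. All of $\mathcal X$, $M$, $h$ and the $P_l$ may depend on $N$.

**Definition 1 (Test).** A test $\Phi=(T,d)$ consists of a possibly randomized stopping time $T\in[h]$ and a decision $d\in[M]$, based on the training data and $Y^T$. It is *symmetric* if its behaviour is unchanged when one permutation of $\mathcal X$ is applied to all samples.

**Definition 2 (Reliability).** A sequence of tests is *$\gamma$-reliable* if
$$\sup_{P_1,\dots,P_M}\ \max_i\ \mathrm P_i(T<h,\ d\ne i)\le e^{-\gamma N+o(N)}.$$

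Thus every voluntary decision must be trustworthy. Decisions forced at the horizon are exempt, because the classes may be arbitrarily close.

For $i\neq j$ and $n\ge1$, put $r=N/(N+n)$ and $W=rP_j+(1-r)P_i$, and define
$$\Gamma_{ij}(n)=N D(P_j\|W)+nD(P_i\|W)=n\,\mathrm{GJS}(P_j,P_i,N/n).$$
The test of [1] has $h=N^2$. It discards class $j$ once the empirical version of this quantity reaches $\gamma N$. On a fixed alphabet it is symmetric, and it is $\gamma$-reliable by [1, Lemma 5]. For fixed distributions and $\gamma$ at most their smallest pairwise Chernoff information, [1, Theorems 2 and 5] give total error exponent $\gamma$ and
$$\mathbb E_i[T]\sim\min\{n:\ \min_{j\ne i}\Gamma_{ij}(n)\ge\gamma N\}.\tag{1}$$

### B. Main Results

Fix a class $j$ and a time $n$. For a symbol $x$, let $A_x$ and $B_x$ be its counts in $X_j^N$ and $Y^n$, and let $S_x=A_x+B_x$. Let $V_x$ be the vector of its counts in the other $M-1$ training sequences. Put
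$$\beta(a|s)=\binom sa r^a(1-r)^{s-a}.$$
In the *Poisson model* for $H_i$, all counts are independent Poisson variables, with mean $NP_l(x)$ in training sequence $l$ and mean $nP_i(x)$ in the test sequence.

**Definition 3 (Fingerprint divergence).** In the Poisson model for $H_i$, the *expected fingerprint* is $f(v,s,a)=\sum_x\Pr(V_x=v,S_x=s,A_x=a)$. With $f(v,s)=\sum_a f(v,s,a)$, define
$$J_{ij}(n)=\sum_{v,s,a}f(v,s,a)\log\frac{f(v,s,a)}{f(v,s)\,\beta(a|s)},$$
$$n_i(\gamma)=\min\Big(\{n\ge1:\ \min_{j\ne i}J_{ij}(n)\ge\gamma N\}\cup\{h\}\Big).$$

We now describe the test. Fix $\eta\in(0,1]$ and put $\delta=N^{-1+\eta/4}$. Partition the nonnegative integers into *bins*, the level sets of $s\mapsto\lfloor\delta^{-1}\log(1+s)\rfloor$. Let $\mathcal I(s)$ be the bin containing $s$. Give each symbol the *label*
$$G_x=\begin{cases}(V_x,\mathcal I(S_x))&\text{if }\|V_x\|_1\le L\quad(x\text{ is light}),\\ *&\text{otherwise}\quad(x\text{ is heavy}).\end{cases}$$
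Let $K$ be the number of labels that can occur with $S_x\le N^4$. Let $F(g,a)$ be the number of symbols with $G_x=g$ and $A_x=a$. Put $F(g)=\sum_aF(g,a)$ and $\hat q(a|g)=F(g,a)/F(g)$. The score of class $j$ is
$$Z_j(n)=\sum_x\log\frac{\hat q(A_x|G_x)}{\beta(A_x|S_x)}.$$
The test $\Phi^*=(T^*,d^*)$ discards class $j$ the first time that
$$Z_j(n)\ge\gamma N+\Delta,\qquad \Delta=3\sqrt{NK}+\log\big(h(N+h+1)\big).$$
It stops when at most one class remains, or at time $h$. It outputs the first remaining class, or class 1 if none remains. For large $N$, unseen symbols contribute nothing to the score, so the alphabet need not be known.

**Theorem 1.** *Let $M=o(\log N)$, $h\le N^{3-\eta}$ and $0<\varepsilon<\gamma$. The following hold for all large $N$, for any alphabets, uniformly in $(P_1,\dots,P_M)$ and $i$.*

*(a) The test $\Phi^*$ is symmetric, and*
$$\mathrm P_i(T^*<h,\ d^*\ne i)\le e^{-\gamma N},\qquad \mathrm P_i\big(T^*>n_i(\gamma+\varepsilon)\big)\le N^{-\log N}.$$

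*(b) Every symmetric $\gamma$-reliable test satisfies*
$$\mathrm P_i\big(T<n_i(\gamma-\varepsilon)\big)\le N^{-\log N}.$$

*In particular, $\mathbb E_i[T^*]\le n_i(\gamma+\varepsilon)+o(1)$ and $\mathbb E_i[T]\ge n_i(\gamma-\varepsilon)-o(1)$.*

**Remark 1.** The test in (b) may be tailored to the true distributions. Also, any test becomes symmetric if the alphabet is first relabelled at random. Hence (b) holds for every $\gamma$-reliable test on average over the $k!$ relabellings of the problem.

### C. Comparison to the Scheme of Haghifam, Tan and Khisti

In this subsection $h=N^2$. Let $U$ be uniform on $\mathcal X$ and independent of the Poisson counts, and write $(V,S,A,G)=(V_U,S_U,A_U,G_U)$. Lemma 1 below shows that
$$J_{ij}(n)=\Gamma_{ij}(n)-k\,I(U;A\,|\,V,S).\tag{2}$$
The loss relative to [1] is the information in a symbol's name that its counts do not reveal.

**Corollary 1.** *If $k=o(N)$, Theorem 1 holds with $\Gamma_{ij}$ in place of $J_{ij}$. If $k\ge cN$ for some $c>0$, there are $\gamma>0$ and pairs $(P_1,P_2)$ with Chernoff information above $\gamma$ for which (1) is $\Theta(N)$, yet every symmetric $\gamma$-reliable test has $\mathrm P_1(T=h)\to1$.*

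The failure of (1) is not confined to special examples. Take distinct distributions $p_1,\dots,p_M$ of full support on a fixed alphabet, and split each letter into $m$ equiprobable symbols. Let $N=\lambda m$ with $\lambda>0$ fixed. Splitting leaves $\Gamma_{ij}$ unchanged, whereas $\min_{j\ne i}J_{ij}(n)=N\bar J_i(n/N)$ for a function $\bar J_i$ that depends on $\lambda$ but not on $N$.

**Corollary 2.** *In this setting, let $0<\gamma<\sup_t\bar J_i(t)$. Then $\bar J_i(t)=\gamma$ has a unique root $t^*$, and $\mathbb E_i[T^*]\sim t^*N$. No symmetric $\gamma$-reliable test has a smaller constant, and $t^*$ strictly exceeds the constant in (1). For all small enough $\gamma$, the total error probability of $\Phi^*$, forced decisions included, is eventually at most $2e^{-\gamma N}$.*

So, as in [1], no rejection option is needed for small $\gamma$. On sparser alphabets even the order of the stopping time changes.

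**Example 1.** Let $P_1$ and $P_2$ be uniform on disjoint sets of size $m$, with $N\ll m\ll N^2$. Then (1) is $\Theta(N)$, but the optimal expected stopping time is $(\gamma+o(1))m$.

## III. Sequential Classification: Many Classes and Long Horizons

### A. Problem Statement

**Definition 4.** A $\gamma$-reliable test $(T,d)$ is *uniformly optimal* if $\mathbb E_i[T]\le(1+o(1))\mathbb E_i[T']$ for every $\varepsilon>0$, every symmetric $(\gamma+\varepsilon)$-reliable test $(T',d')$, and every sequence of distributions and true classes.

Under the assumptions of Theorem 1, $\Phi^*$ is uniformly optimal, because
$$\mathbb E_i[T^*]\le n_i(\gamma+\varepsilon/2)+o(1)\le\mathbb E_i[T']+o(1).\tag{3}$$
We now ask what the other classes contribute, and whether those assumptions are needed.

### B. Main Results

In (1), adding a class can only delay the decision. On large alphabets the opposite can happen.

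**Theorem 2.** *Let $h=N^2$. There are $\gamma>0$ and distributions $P_1,P_2,P_3$ on at most $N$ symbols such that:*

- *in the problem $(P_1,P_2)$, every symmetric $\gamma$-reliable test has $\mathrm P_1(T=h)\to1$;*
- *in the problem $(P_1,P_2,P_3)$, $\mathbb E_1[T^*]\le N+o(1)$.*

The counts in the third class indicate which symbols should be pooled. With about $\log N$ classes, or about $N^3$ test samples, such side information can identify every symbol. A tailored test can exploit this, but no single test can do so for all distributions.

**Theorem 3.** *Let $c,\eta>0$, and suppose that either*

*(a) $c\log N\le M\le N$ and $h=N^2$, or*

*(b) $M=2$ and $h=\lceil N^{3+\eta}\rceil$.*

*Then there are $\gamma>0$ and alphabets of size $\Theta(N)$ on which no $\gamma$-reliable test is uniformly optimal. More precisely, every such test has $\mathrm P_1(T=h)\to1$ on some sequence of distributions for which a symmetric $2\gamma$-reliable test has $\mathbb E_1[T']\le N+1$ in case (a), and $\mathbb E_1[T']\le2N^3\log^2N$ in case (b).*

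At the horizon of [1], and for $M\le N$, uniformly optimal tests therefore exist for all $\gamma$ and all alphabets if and only if $M=o(\log N)$.

**Remark 2.** We do not settle horizons of order $N^{3+o(1)}$. Nor do we determine the exact exponent of the probability of reaching the horizon.

## IV. Proofs of the Main Results

### A. Preliminary Lemmas

In Subsections A and B, we assume the hypotheses of Theorem 1. We fix $i\ne j$ and $n<h$, and drop them from the notation. Unless stated otherwise, we work in the Poisson model for $H_i$. All estimates are uniform in $i$, $j$, $n$, the alphabet and the distributions.

Call a probability *negligible* if it is $\exp(-\omega(L^2))$. We write *w.o.p.* (with overwhelming probability) when the complementary event has negligible probability. Conditioned on the sample sizes being $N,\dots,N,n$, the Poisson model is the actual model. The conditioning event has probability
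$$p_0\ge(e\sqrt N)^{-M}(e\sqrt n)^{-1}\ge e^{-L^2},$$
so negligible probabilities remain negligible after conditioning.

At most $(e(1+L/M))^M=N^{o(1)}$ vectors $v$ satisfy $\|v\|_1\le L$, and $O(L/\delta)$ bins meet $[0,N^4]$. Hence
$$K\le N^{1-\eta/4+o(1)},\qquad \Delta=o(N).\tag{4}$$

A nonnegative integer variable with mean at most $\mu$ has entropy at most $\log(e(1+\mu))$. We use this through the increasing function
$$\psi(m)=m\log\big(e(1+2N/m)\big),$$
which is $o(N)$ whenever $m=o(N)$.

Let $\mathcal E$ be the event that every training sample has size at most $2N$ and $\sum_xS_x\le N^4$. It holds w.o.p. On $\mathcal E$, there are at most $2MN/L=o(N)$ heavy symbols. Put $a_0=\sqrt{N/K}$, and call a pair $(g,a)$ a *cell*. The $K$ labels have at most $2\sqrt{NK}$ cells with $a\le a_0$. On $\mathcal E$, at most $2N/a_0=2\sqrt{NK}$ other cells are occupied.

**Lemma 1.** *Identity (2) holds, $0\le J\le\Gamma=O(NL)$, and $J$ is nondecreasing in $n$.*

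*Proof.* Given $(V_x,S_x)$, the count $A_x$ is binomial with parameters $S_x$ and $rP_j(x)/W(x)$. Call this law $\beta_x(\cdot|S_x)$; if $W(x)=0$, then $S_x=0$ and the law is trivial. Put
$$\iota_x=\log\frac{\beta_x(A_x|S_x)}{\beta(A_x|S_x)}=A_x\log\frac{P_j(x)}{W(x)}+B_x\log\frac{P_i(x)}{W(x)}.$$
Then
$$\Gamma=\sum_x\mathbb E\iota_x=-kH(A|U,V,S)-k\,\mathbb E\log\beta(A|S),$$
while $J=-kH(A|V,S)-k\,\mathbb E\log\beta(A|S)$. This gives (2). Since $J/k$ is a conditional relative entropy, $J\ge0$. Also $\Gamma\le N\log\frac1r+n\log\frac1{1-r}=O(NL)$.

The array $f'(v,s,a)=f(v,s)\beta(a|s)$ is the expected fingerprint when training sequence $j$ and the test sequence both come from $W$, and $J=kD(f/k\,\|\,f'/k)$. Keep each test sample independently with probability $n'/n$. This channel maps $f$ to the expected fingerprint at time $n'$. It maps $f'$ to an array whose conditional law of $a$ given $(v,s)$ is the kernel $\beta$ for time $n'$. Data processing and the chain rule give $J(n')\le J(n)$. ∎

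**Lemma 2.** *Let $\Xi$ be either a finite sum of independent variables, with $\nu$ the sum of their laws, or a compound Poisson variable with jump measure $\nu$. Suppose that for a constant $C$,*
$$\int(e^{-u}-1)\,d\nu\le0,\qquad\int u\,d\nu\le CNL,\qquad\int_{u>0}e^{u/2}d\nu\le N^C.$$
*Then for each fixed $\varepsilon>0$, $|\Xi-\mathbb E\Xi|\le\varepsilon N$ w.o.p.*

*Proof.* Take $\tau=\pm N^{-1/2}$. In both cases,
$$\log\mathbb Ee^{\tau(\Xi-\mathbb E\Xi)}\le\int(e^{\tau u}-1-\tau u)\,d\nu\le\frac1N\int u^2e^{|\tau u|}d\nu.$$
For $u\le8CL$, the last integrand is at most $O(L)(e^{-u}-1+u)$. For $u>8CL$, it is at most $O(N^{-C})e^{u/2}$. The right side is therefore $O(L^2)$, and Chernoff's bound gives a failure probability of at most $2\exp(O(L^2)-\varepsilon\sqrt N)$. ∎

The next lemma controls the cost of binning. Let $p_x(s|a,\mathcal I)=\Pr(S_x=s\mid A_x=a,S_x\in\mathcal I)$, and put
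$$\zeta_x=\log\Big(|\mathcal I(S_x)|\;p_x\big(S_x\,|\,A_x,\mathcal I(S_x)\big)\Big).$$

**Lemma 3.** *We have $\mathbb E\zeta_x\ge0$ and $\sum_x\mathbb E\zeta_x=O(\delta N+\delta^2n)=o(N)$. For each fixed $\varepsilon>0$, $\sum_x\zeta_x\le\varepsilon N$ w.o.p.*

The proof is in the Appendix. The exponent 3 arises here: (4) needs $1/\delta\ll N$, and Lemma 3 needs $\delta^2n\ll N$.

### B. Proof of Theorem 1

We show that the score is rarely large for the true class, that it concentrates at $J$ for a wrong class, and that it bounds the likelihood ratio available to any symmetric test.

**Lemma 4.** *In the actual model under $H_j$, $\mathbb E_j[e^{Z_j(n)}]\le(N+n+1)e^{3\sqrt{NK}}$.*

*Proof.* Condition on $(V_x,S_x)_x$, which fixes the labels. The vector $(A_x)_x$ is then multivariate hypergeometric. It equals $(a_x)_x$, where $\sum_xa_x=N$, with probability
$$\frac{\prod_x\beta(a_x|S_x)}{\beta(N|N+n)}\le(N+n+1)\prod_x\beta(a_x|S_x),$$
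because $N$ is a mode of $\beta(\cdot|N+n)$. So the conditional mean of $e^Z$ is at most $(N+n+1)\sum_{(a_x)}\prod_x\hat q(a_x|G_x)$.

Vectors with the same table $F$ have the same $\hat q$, so together they contribute at most 1 to this sum. A table is determined by its entries with $a\ge1$, which satisfy $\sum_{g,a}aF(g,a)=N$. For every $u>0$, the number of tables is thus at most
$$e^{uN}\prod_{a\ge1}(1-e^{-ua})^{-K}\le\exp\Big(uN+\frac{\pi^2K}{6u}\Big).$$
Take $u=\sqrt{K/N}$. ∎

**Lemma 5.** *For each fixed $\varepsilon>0$, $|Z-J|\le\varepsilon N$ w.o.p.*

*Proof.* Let $\bar F=\mathbb EF$ and $q(a|g)=\bar F(g,a)/\bar F(g)=\Pr(A=a\mid G=g)$. Write
$$Z=\sum_x\iota_x-\sum_x\kappa_x+R,\qquad\kappa_x=\log\frac{\beta_x(A_x|S_x)}{q(A_x|G_x)},\qquad R=\sum_gF(g)D\big(\hat q(\cdot|g)\,\|\,q(\cdot|g)\big).$$

*Step 1: the means.* We know that $\sum_x\mathbb E\iota_x=\Gamma$. Since $G$ is a function of $(V,S)$, (2) gives
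$$\sum_x\mathbb E\kappa_x=kH(A|G)-kH(A|U,V,S)=\Gamma-J+kI(A;V,S\,|\,G).$$
The label $*$ contributes at most $\bar F(*)H(A|G=*)\le\psi(MN/L)=o(N)$ to the last term. A light label $g=(v,\mathcal I)$ determines $V$, so
$$I(A;V,S\,|\,G=g)\le\log|\mathcal I|-H(S\,|\,U,A,G=g).$$
Because $V_x$ is independent of $(A_x,S_x)$, the light labels contribute at most $\sum_x\Pr(x\text{ is light})\,\mathbb E\zeta_x$, which is $o(N)$ by Lemma 3. Hence $\sum_x\mathbb E\kappa_x=\Gamma-J+o(N)$.

*Step 2: concentration.* We check the first and third conditions of Lemma 2; the second follows from Step 1 and Lemma 1.

The sum $\sum_x\iota_x$ is compound Poisson. It has jumps $\log(P_j(x)/W(x))$ at rate $NP_j(x)$ and jumps $\log(P_i(x)/W(x))$ at rate $nP_i(x)$. The first condition holds because $W$ has total mass 1. The third holds because the total rate is $N+n$ and each jump is at most $\log(N+n)$.

For $\sum_x\kappa_x$, conditioning on $(V_x,S_x)$ shows that $\mathbb Ee^{-\kappa_x}\le1$. Moreover $\kappa_x\le-\log q(A_x|G_x)$, and $\kappa_x=0$ on light labels with bin $\{0\}$. Sum over the remaining labels, whose symbols all occur in the data. Cauchy–Schwarz gives
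$$\int_{u>0}e^{u/2}d\nu\le\sum_g\bar F(g)\sum_a\sqrt{q(a|g)}\le2\sum_{g,a}\bar F(g,a)(1+a)^2=O(MN+n+N^2).$$
So both sums lie within $\varepsilon N/3$ of their means w.o.p.

*Step 3: the remainder.* Let $\ell(u,w)=u\log(u/w)-u+w\ge0$. Then
$$0\le R=\sum_{g,a}\ell\big(F(g,a),\bar F(g,a)\big)-\sum_g\ell\big(F(g),\bar F(g)\big).$$
Each $F(g,a)$ is a sum of independent indicators. By Chernoff's bound, its term exceeds $L^3$ with probability at most $2e^{-L^3}$. So w.o.p., $\mathcal E$ holds and all $K(2N+1)$ cells that could be occupied on $\mathcal E$ have terms at most $L^3$.

Among these cells, those that have $a\le a_0$ or are occupied contribute at most $4L^3\sqrt{NK}$. Every other cell is empty and contributes $\bar F(g,a)$. These contributions total at most
$$\sum_x\Pr(A_x>a_0)+\sum_x\Pr(S_x>N^4)\le\sqrt{NK}+1.$$
By (4), $R=o(N)$ w.o.p. ∎

Let $Q$ be the law of the array $(\mathbf v,\mathbf s,\mathbf a)=(V_x,S_x,A_x)_x$ after a uniformly random relabelling $\pi$ of the alphabet. Define $Q'$ in the same way for the problem in which $P_j$ is replaced by $W$ and $H_j$ is true.

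**Lemma 6.** *For each fixed $\varepsilon>0$, $\log(Q/Q')\le J+\varepsilon N$ w.o.p. under $Q$.*

*Proof.* The pair $(\mathbf v,\mathbf s)$ has the same law under $Q$ and $Q'$. Therefore
$$\frac Q{Q'}=\frac{Q(\mathbf a|\mathbf v,\mathbf s)}{\prod_x\beta(a_x|s_x)}.$$
The score $Z$ is invariant under relabelling. By Lemma 5, it suffices to prove that w.o.p.
$$\log Q(\mathbf a|\mathbf v,\mathbf s)\le\sum_x\log\hat q(a_x|G_x)+\varepsilon N/2.\tag{5}$$
Let $\mathbf w=(v_x,\mathcal I(s_x))_x$. By Bayes' rule,
$$Q(\mathbf a|\mathbf v,\mathbf s)=Q(\mathbf a|\mathbf w)\cdot\frac{Q(\mathbf s|\mathbf a,\mathbf w)}{Q(\mathbf s|\mathbf w)}.\tag{6}$$

Consider the second factor. The ratio of any conditional mass function to the true one has mean at most 1. By Markov's inequality, outside an event of probability $2e^{-\sqrt N}$,
$$Q(\mathbf s|\mathbf a,\mathbf w)\le e^{\sqrt N}Q(\mathbf s|\mathbf a,\mathbf w,\pi),\qquad Q(\mathbf s|\mathbf w)\ge e^{-\sqrt N}\prod_x|\mathcal I(s_x)|^{-1}.$$
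Given $\pi$, the symbols are independent. The logarithm of the second factor is thus at most $2\sqrt N+\sum_x\zeta_x$. By Lemma 3, this is at most $\varepsilon N/4$ w.o.p.

Now consider the first factor. By exchangeability, $Q(\mathbf a|\mathbf w)$ is unchanged when the entries of $\mathbf a$ are permuted among light symbols with the same label. Hence
$$Q(\mathbf a|\mathbf w)\le\prod_{g\ne*}\frac{\prod_aF(g,a)!}{F(g)!}\le\prod_{g\ne*}(F(g)+1)^{D_g-1}e^{-F(g)H(\hat q(\cdot|g))}.$$
Here the products run over occupied labels, $D_g$ is the number of occupied cells with label $g$, and we used the standard lower bound on the size of a type class.

On $\mathcal E$ we have $\sum_gD_g\le4\sqrt{NK}$. If $D_g>1$, every symbol with label $g$ has $S_x\ge1$, so $F(g)\le N^4$. Finally, $F(*)H(\hat q(\cdot|*))\le\psi(2MN/L)=o(N)$. Thus
$$\log Q(\mathbf a|\mathbf w)\le\sum_x\log\hat q(a_x|G_x)+o(N),$$
and (6) gives (5). ∎

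*Proof of Theorem 1(a).* Symmetry is clear. A wrong decision before the horizon requires the true class to be discarded. By Lemma 4, Markov's inequality and a union bound over $n$, this has probability at most $e^{-\gamma N}$.

Let $n=n_i(\gamma+\varepsilon)$; we may assume $n<h$. By Lemma 5 and (4), w.o.p. every $j\ne i$ has $Z_j(n)\ge(\gamma+\varepsilon/2)N\ge\gamma N+\Delta$. In that case $T^*\le n$. ∎

*Proof of Theorem 1(b).* Let $n=n_i(\gamma-\varepsilon)-1$; we may assume $n\ge1$. Then $n<h$, and $J_{ij}(n)<(\gamma-\varepsilon)N$ for some $j\ne i$.

For a count array with sample sizes $N,\dots,N,n$, let $\varphi$ be the conditional probability of $\{T\le n,d=i\}$ given the array. Put $\varphi=0$ on other arrays. By sufficiency, $\varphi$ does not depend on the distributions, and by symmetry it is invariant under relabelling. Hence
$$\mathbb E_Q\varphi=p_0\,\mathrm P_i(T\le n,d=i).$$
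In the problem defining $Q'$, the decision $i$ is wrong, so $\mathbb E_{Q'}\varphi\le p_0e^{-\gamma N+o(N)}$. Therefore
$$\mathrm P_i(T\le n,d=i)\le\frac1{p_0}\,Q\Big(\log\frac Q{Q'}>\Big(\gamma-\frac\varepsilon2\Big)N\Big)+e^{-\varepsilon N/2+o(N)}.$$
This is negligible by Lemma 6. So is $\mathrm P_i(T\le n,d\ne i)$, by reliability. ∎

### C. Proofs of Theorems 2 and 3

Let $\mathcal X=[k]$ with $k$ even, and let $P_1(x)\ge1/(2k)$ for all $x$. Let $\sigma$ range over sign vectors with $\sigma_{2u}=-\sigma_{2u-1}$. For $0<\rho\le1/4$, put
$$P^\sigma(x)=P_1(x)+\rho\sigma_x/k,\qquad\gamma=\rho^2/72.$$
In each construction $N/k$ is bounded. We choose $\rho$ last, so small that $\gamma>4\rho^4\limsup N/k$.

**Lemma 7.** *Let $P_2=P^\sigma$, and suppose that no other class depends on $\sigma$. For any horizon and any $\gamma$-reliable test, the average over $\sigma$ of $\mathrm P_1(T<h)$ tends to 0.*

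*Proof.* Let $\Lambda$ be the likelihood ratio of the uniform mixture of the $(P^\sigma)^N$ with respect to $P_1^N$. For independent $\sigma$ and $\sigma'$,
$$\mathbb E_{P_1^N}\Lambda^2=\mathbb E\Big(1+\sum_x\frac{\rho^2\sigma_x\sigma'_x}{k^2P_1(x)}\Big)^N\le\cosh\Big(\frac{4\rho^2N}k\Big)^{k/2}\le e^{4\rho^4N^2/k}.$$
When $P_2=P_1$ and $H_2$ is true, the event $\{T<h,d=1\}$ has probability at most $e^{-\gamma N+o(N)}$. The mixture under $H_1$ differs from that model only in the law of $X_2^N$. By Cauchy–Schwarz, the average probability of the event tends to 0. Reliability bounds the probability of $\{T<h,d\ne1\}$. ∎

The competing tests have a common form. Reserve a block of $N$ test samples ending at a time $n_0<h$. For each $j\ne1$, form a set $E_j\subseteq\mathcal X$. Membership of a symbol in $E_j$ may depend only on its counts in the training sequences other than $X_j^N$ and in the test samples before the block.

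The *set test* stops at $n_0$ and declares $H_1$ if, for every $j\ne1$, the frequency of $E_j$ in $X_j^N$ exceeds its frequency in the block by at least $\rho/6$. Otherwise it waits until $h$.

**Lemma 8.** *The set test is symmetric and $2\gamma$-reliable. Under $H_1$, it fails to stop at $n_0$ with probability at most*
$$Me^{-2\gamma N}+\mathrm P_1\big(\exists j\ne1:\ P_j(E_j)-P_1(E_j)<\rho/3\big).$$

*Proof.* Symmetry is clear. Given $E_j$, the difference of frequencies is a sum of $2N$ independent terms, each with range $1/N$. By Hoeffding's inequality, each one-sided deviation of $\rho/6$ has probability at most $e^{-N\rho^2/36}=e^{-2\gamma N}$. The conditional mean is 0 under $H_j$ and $P_j(E_j)-P_1(E_j)$ under $H_1$. ∎

*Proof of Theorem 2.* Let $k=2\lfloor N/2\rfloor$, let $P_1$ be uniform, let $P_2=P^\sigma$, and let $P_3(x)=(1+\sigma_x)/k$. The pairs $(P_1,P^\sigma)$ are relabellings of one another, so Lemma 7 gives the first claim.

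Let $E_2$ be the set of symbols seen in $X_3^N$, and $E_3$ the set of symbols seen in $X_2^N$. The gaps $P_j(E_j)-P_1(E_j)$ are $\rho|E_2|/k$ and $k^{-1}\sum_{x\in E_3}\sigma_x$. Their means tend to $\rho(1-e^{-2})/2$ and $e^{-1}\sinh\rho$, and both limits exceed $\rho/3$. Changing one sample changes a gap by at most $2/k$. By McDiarmid's inequality, the failure probability in Lemma 8 is exponentially small. The set test with $n_0=N$ thus has mean stopping time $N+o(1)$, and (3) gives the second claim. ∎

*Proof of Theorem 3(a).* Put $m=M-2$, so $m\ge(c/2)L$ for large $N$. Choose a large even constant $b$, and then a large constant $\lambda$. Let $k=b\lfloor N/(b\lambda)\rfloor$, let $P_1$ be uniform, and let $P_2=P^\sigma$.

Choose maps $c_3,\dots,c_M:[k]\to[b]$, each taking every value equally often, such that any two symbols agree under at most $m/2$ of the maps. Such maps exist. For independent random balanced maps, a given pair of symbols fails with probability at most $2^mb^{-m/2}\le N^{-3}$ when $b$ is large. Put
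$$P_l(x)=\frac{2c_l(x)}{(b+1)k},\qquad l\ge3.$$
Each $P_l$ is at total variation distance $b/(4(b+1))\ge\rho/3$ from $P_1$, and $P_2$ is at distance $\rho/2$. The $P_l$ do not depend on $\sigma$. By Lemma 7, any given $\gamma$-reliable test has $\mathrm P_1(T=h)\to1$ for some sequence of vectors $\sigma$.

We build a set test for that sequence. Estimate $c_l(x)$ by rounding the count of $x$ in $X_l^N$ to the nearest of the $b$ possible means. By Chebyshev's inequality, this errs with probability at most $p=2(b+1)^2/\lambda$, independently over $l$. At least $m/5$ estimates for $x$ are wrong with probability at most $2^mp^{m/5}\le N^{-4}$, when $\lambda$ is large.

For each $j\ne1$, decode a name $\hat x$ for every symbol by minimum Hamming distance, using the estimates from classes $l\notin\{1,2,j\}$. These coordinates form a code of distance at least $m/2-1>2m/5$. So all names are correct, for all $j$, with probability at least $1-N^{-3}$. Take $E_j=\{x:P_j(\hat x)>P_1(\hat x)\}$ and $n_0=N$. Lemma 8 gives $\mathbb E_1[T']\le N+o(1)$. ∎

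*Proof of Theorem 3(b).* Let $k=2\lfloor N/2\rfloor$, let $P_1(x)$ be proportional to $k+x$, and let $P_2=P^\sigma$, with $\sigma$ again supplied by Lemma 7. The values of $P_1$ lie in $[1/(2k),2/k]$ and are at least $1/(2k^2)$ apart.

Name each symbol by rounding its frequency in the first $\lceil N^3L^2\rceil$ test samples to the nearest value of $P_1$. By Bernstein's inequality, all names are correct except with probability $e^{-\Omega(L^2)}$. Take $E_2=\{x:\sigma_{\hat x}=1\}$, use the next $N$ samples as the block, and apply Lemma 8. ∎

### D. Proofs of the Results in Section II-C

*Proof of Corollary 1.* By (2), $0\le\Gamma_{ij}-J_{ij}\le kH(A)\le\psi(k)$. If $k=o(N)$, this is $o(N)$ and is absorbed by $\varepsilon$.

If $k\ge cN$, discard one symbol if $k$ is odd, and apply Lemma 7 with $P_1$ uniform. The pairs $(P_1,P^\sigma)$ are relabellings of one another, so a symmetric test reaches the horizon on each with probability tending to 1. Their GJS divergence and Chernoff information equal those of the Bernoulli laws with parameters $1/2$ and $(1+\rho)/2$. The Chernoff information is at least $\rho^2/8>\gamma$, so (1) is $\Theta(N)$. ∎

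*Proof of Corollary 2.* Write $J_{ij}(n)=N\bar J_{ij}(n/N)$, and let $t=n/N$ be real. The conditional law $q^*(a|v,s)$ of $A$ is a finite mixture of binomials with parameters in $(0,1)$. So $|\log(q^*/\beta)|=O(s)$, locally uniformly in $t$, and $\bar J_{ij}$ is continuous. It tends to 0 as $t\to0$, because $J\le\Gamma$.

Suppose that $\bar J_{ij}(t')=\bar J_{ij}(t)$ with $t'<t$. Then the data processing step in Lemma 1 is an equality, so $f/f'$ is a function of the channel output. Thinning can erase all test samples, so $f/f'=\phi(v,a)$ for some function $\phi$. Since $\sum_a\phi(v,a)\beta(a|s)=1$ for all $s$, induction on $s$ gives $\phi\equiv1$, and hence $\bar J_{ij}(t)=0$.

Thus $\bar J_i$ is strictly increasing where it is positive. The root $t^*$ is unique and continuous in $\gamma$, and Theorem 1 gives both claims about expected stopping times. Given $(V,S)$, every letter has positive posterior probability, and $p_j/p_i$ is not constant. The information in (2) is therefore positive, so $t^*$ exceeds the constant in (1).

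For the last claim, take $n=N$ and $B=S-A$. If $q^*=\beta$, then $\mathbb E[(A-B)^2-S]=0$. But this expectation is the average of $\lambda^2(p_j-p_i)^2$ over the letters, which is positive. Hence $c_0=\mathbb E\sqrt{\beta/q^*}<1$.

Let $q'(a|g)=q^*(a|v,s)$ if $g=(v,\{s\})$, and $q'(a|g)=2^{-a-1}$ for all other labels. The law of $(V,S,A)$ does not depend on $N$, so $\mathbb E\sqrt{\beta/q'}\to c_0$ by dominated convergence. Since $\hat q$ maximizes the likelihood, $Z\ge\sum_x\log(q'/\beta)$. Independence and the AM–GM inequality give $\mathbb Ee^{-Z/2}\le(c_0+o(1))^k$. In the actual model, therefore,
$$\mathrm P_i\big(Z_j(N)<\gamma N+\Delta\big)\le p_0^{-1}e^{(\gamma N+\Delta)/2}(c_0+o(1))^k.$$
As $k=\Theta(N)$, a union bound over $j$ gives $\mathrm P_i(T^*>N)\le e^{-\gamma N}$ for small $\gamma$. Add the error bound of Theorem 1(a). ∎

*Proof of Example 1.* Let $n=\lfloor\tau m\rfloor$ with $\tau>0$ fixed. The function
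$$\mathcal H(u,w)=u\log(1+w/u)+w\log(1+u/w)$$
is increasing, concave and homogeneous, and $\Gamma_{12}(n)=\mathcal H(N,n)$. Here $(U,S)$ determines $A$, so (2) gives
$$J_{12}(n)=\mathcal H(N,n)-\sum_{s\ge1}\mathcal H(u_s,w_s),$$
where $u_s=me^{-N/m}(N/m)^s/s!$ and $w_s=me^{-(N+n)/m}(n/m)^s/s!$.

The terms with $s\ge2$ total at most $\mathcal H(N^2/m,m)=o(N)$. The term $s=1$ equals $e^{-N/m}\mathcal H(N,ne^{-n/m})$. Since $\mathcal H(N,w)=N\log(ew/N)+o(N)$ for $w\gg N$, we obtain $J_{12}(n)=\tau N+o(N)$. Monotonicity of $J$ and Theorem 1 complete the proof. ∎

## Appendix: Proof of Lemma 3

Take $N$ so large that $\delta\le1/16$. Within a bin, $1+s$ varies by a factor less than $e^\delta\le1+2\delta$. Hence
$$|\mathcal I(s)|-1\le2\delta(1+s).\tag{7}$$
Fix $x$, drop it from the notation, and put $\mu=nP_i(x)$. Let $\mathcal D(a,\mathcal I)$ be the relative entropy of $p_x(\cdot|a,\mathcal I)$ with respect to the uniform law on $\mathcal I$. Then $\mathbb E\zeta=\mathbb E\,\mathcal D(A,\mathcal I(S))\ge0$, and $\mathcal D\le\log|\mathcal I|\le|\mathcal I|-1$. We show that
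$$\mathbb E\zeta=O(\delta\,\mathbb EA+\delta^2\mu).\tag{8}$$
Summing over $x$ then gives the bound on the mean, since $\delta^2n\le N^{1-\eta/2}$.

*Case 1: $8\delta(1+\mu)\le1$.* A nonnegative integer that is at most $u$ is at most $2(u-\frac12)_+$. Also $(y-\frac14)_+\le y^2$ for all $y$. By (7),
$$|\mathcal I(S)|-1\le2\Big(2\delta A+2\delta(B-\mu)-\tfrac14\Big)_+\le4\delta A+8\delta^2(B-\mu)^2.$$
Taking expectations gives (8).

*Case 2: $8\delta(1+\mu)>1$.* Then $\delta\le16\delta^2\mu$. Consider values $A=a$ and $B=b$, and let $\mathcal I=\mathcal I(a+b)$. If $b\le a+1$, then (7) gives $\mathcal D\le4\delta(1+a)$.

If $b>a+1$, then $|\mathcal I|-1\le4\delta b$. Every $b'\in\mathcal I-a$ is therefore positive and satisfies $|\log(b'/b)|\le8\delta$. The Poisson probabilities of $b'$ and $b'-1$ have ratio $\mu/b'$. So the oscillation $\omega$ of $\log p_x(\cdot|a,\mathcal I)$ on $\mathcal I$ is at most $4\delta b(|\log(b/\mu)|+8\delta)$. Using $|b\log(b/\mu)|\le|b-\mu|+(b-\mu)^2/\mu$, we get $\omega\le\omega_1+\omega_2$, where
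$$\omega_1=4\delta|b-\mu|,\qquad\omega_2=4\delta(b-\mu)^2/\mu+32\delta^2b.$$
Clearly $\mathcal D\le\omega$. Given $(a,\mathcal I)$, the variable $\zeta$ has range $\omega$ and $e^{-\zeta}$ has mean 1, so Hoeffding's lemma gives $\mathcal D\le\omega^2/8$. Use the first bound if $\omega_2\ge\omega_1$ and the second otherwise. This yields $\mathcal D\le\omega_1^2+2\omega_2$.

Taking expectations, $\mathbb E\zeta=O(\delta\,\mathbb EA+\delta+\delta^2\mu)$, which gives (8).

Finally, $\mathbb Ee^{-\zeta_x}\le1$. By (7), $\zeta_x\le\log(1+S_x)$, so $\sum_x\mathbb E[e^{\zeta_x/2};\zeta_x>0]\le2(N+n)$. Lemma 2 now gives the last assertion. ∎
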